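# A\* meets VC: search heuristics have near-linear sample complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heuristic functions for A\* search are increasingly learned from data. The number of training instances this requires is controlled by the pseudo-dimension, the real-valued analogue of the Vapnik–Chervonenkis (VC) dimension. For graphs on $n$ vertices, Sakaue and Oki (2022) placed it between $\Omega(n)$ and $O(n^2\log n)$ and asked to close this gap. Here, we prove an upper bound of $O(n\log^2 n)$ for arbitrary non-negative edge weights and every performance measure. The bound holds even if A\* reopens vertices and runs for exponentially many iterations. For A\* without reopening, we prove a matching lower bound, so the answer is $\Theta(n\log^2 n)$. With reopening, we prove a lower bound of $\Omega(n\log n)$. The lower bounds transfer to search algorithms a bit-extraction technique that Morris, Geerts, Tönshoff, and Grohe developed for graph neural networks.

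## 1 Introduction

A\* search (Hart et al., 1968) is a standard method for finding short paths in large graphs. It is guided by a *heuristic*, which assigns to each vertex an estimate of its distance to the goal. Such estimates are now often fitted to sample instances, e.g., in path planning (Yonetani et al., 2021) and for combinatorial puzzles (Agostinelli et al., 2019). Hence, one would like to know how many instances ensure that performance on the sample predicts future performance.

Sakaue and Oki (2022) formalized this question. In their model, the instances are weighted directed graphs on a common set of $n$ vertices, and the parameters are the $n$ heuristic values. They showed that the pseudo-dimension lies between $\Omega(n)$ and $O(n^2\log n)$, and posed the gap as an open problem. The obstacle is that paths to a single vertex can have $(n-2)!$ different costs. Counting all comparisons that A\* might make therefore cannot give a subquadratic bound. Near-linear bounds were known only for restricted edge weights or for surrogates of the performance.

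Our starting point is an idea from the theory of graph neural networks (GNNs). Morris et al. (2023) showed that a GNN of constant size can read arbitrarily many bits of one of its weights, because the *input graph* supplies the table needed for decoding. We determine how far this phenomenon extends to A\*. Concretely, we prove the following.

1. With or without reopening, the pseudo-dimension is $O(n\log^2 n)$; see Theorem 1. This follows from a counting theorem for a general class of greedy procedures; see Theorem 2.
2. Without reopening, the bound is *tight*; see Theorem 5. For $b$-bit weights with $b\ge\log n$, the pseudo-dimension is $\Theta(n\min\{b,\log^2 n\})$; see Corollary 6.
3. With reopening, it is $\Omega(n\log n)$, which is tight for polynomially bounded integer weights; see Proposition 4.

Thus, near-linearly many samples suffice without any assumption on the magnitude or precision of the weights. Table 1 summarizes the bounds.

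| Edge weights | Previous bounds | Without reopening | With reopening |
|---|---|---|---|
| Arbitrary | $\Omega(n)$, $O(n^2\log n)$ | $\Theta(n\log^2 n)$ | $\Omega(n\log n)$, $O(n\log^2 n)$ |
| Integers up to $n^c$, fixed $c\ge1$ | $\Omega(n)$, $O(n\log n)$ | $\Theta(n\log n)$ | $\Theta(n\log n)$ |

*Table 1: The pseudo-dimension of A\* on $n$ vertices.*

### 1.1 Related work

**Learning heuristics.** Besides the bounds above, Sakaue and Oki (2022) proved $O(n^2\log d)$ for out-degree at most $d$ and $O(n\log(nW))$ for integer weights at most $W$. Futuhi and Sturtevant (2026) treated uniform edge costs, pattern databases, and neural heuristics. Both papers also give $O(n\log n)$ bounds for functions that upper bound the suboptimality of A\*. For general weights and performance measures, the best bound in both is $O(n^2\log n)$. These works belong to data-driven algorithm design (Gupta and Roughgarden, 2017; Balcan et al., 2021).

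**Bit extraction.** Storing many labels in one real parameter is a classical way to bound the VC dimension of neural networks from below (Bartlett et al., 1998, 2019). Le et al. (2026) used it for hyperparameter tuning. The version in which a graph acts as the decoder is due to Morris et al. (2023) and was simplified by Daniëls and Geerts (2024).

**Tools for the upper bound.** Our proof follows the pattern of backward analysis (Seidel, 1993). Inferring the outcome of a comparison from tighter comparisons is an idea of Kane et al. (2019). The size bound in Lemma 9 is a special case of the color-fault-tolerant connectivity certificates of Petruschka et al. (2023), whose sampling argument builds on Bodwin and Patel (2019). Related connectivity questions appear in Bodwin et al. (2024). We also use the entropy inequality of Han (1978). Finally, the procedures in Proposition 3 resemble Algorithm B of Martelli (1977), who showed that reopening can cause exponentially many iterations.

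## 2 Preliminaries

Logarithms are to base two, and $[m]=\{1,\dots,m\}$. We fix an ordered set $V$ of $n\ge2$ vertices and a goal $t\in V$. An *instance* consists of a simple directed graph on $V$, non-negative edge weights $w$, and a start vertex $s\neq t$ from which $t$ is reachable. A *heuristic* is a vector $\rho\in\mathbb R^V$. This is the model of Sakaue and Oki (2022).

### 2.1 The A\* algorithm

A\* maintains a value $g(v)$ for each vertex. Initially, $g(s)=0$, all other values are $\infty$, and only $s$ is *open*. Each iteration selects the open vertex $v$ of least *score* $g(v)+\rho_v$, with ties going to the smaller vertex. If $v=t$, the algorithm returns the path given by the parent pointers. Otherwise, it *expands* and *closes* $v$. That is, for each edge $(v,u)$ with $g(v)+w(v,u)<g(u)$, it lowers $g(u)$ to $g(v)+w(v,u)$, makes $v$ the parent of $u$, and declares $u$ open.

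This is A\* *with reopening*. In the common variant *without reopening* (see, e.g., Valenzano et al., 2014), the update is skipped if $u$ is closed. The *trace* is the sequence of selected vertices. Together with the instance, it determines every state of the execution.

Each finite value $g(v)$ is the cost of a simple path. Indeed, a walk that returns to a vertex cannot improve on the value it gave that vertex earlier. In particular, traces are finite.

**Pseudo-dimension of A\*.** A *performance measure* is any real function of the instance and the trace, e.g., the cost of the returned path or the number of iterations. Write $\varphi_\rho(I)$ for its value on instance $I$ under heuristic $\rho$. Instances $I_1,\dots,I_N$ are *shattered* if there are thresholds $\theta_1,\dots,\theta_N$ such that every subset of $[N]$ equals $\{i:\varphi_\rho(I_i)\ge\theta_i\}$ for some $\rho$. The *pseudo-dimension* is the largest such $N$. Our upper bounds hold for every measure. Our lower bounds hold for the cost of the returned path.

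### 2.2 Selection procedures

A *selection procedure* assigns to every sequence $\pi$ of distinct vertices a set $A_\pi$ of *available* vertices not occurring in $\pi$, and *offsets* $c_\pi\colon A_\pi\to\mathbb R$. Its *run* under $\rho$ starts with the empty sequence. While $A_\pi\ne\emptyset$, it appends the vertex $v\in A_\pi$ of least score $c_\pi(v)+\rho_v$, called the *winner* of that step. Thus, the offsets may depend arbitrarily on the past, but each vertex wins at most once.

An *outcome* of $M$ procedures is the $M$-tuple of their runs under a common $\rho$ for which every minimum is attained uniquely.

## 3 A\* meets VC

We begin with the upper bound. All proofs are given in Appendix A.

**Theorem 1.** *Consider A\* with or without reopening. On any $N$ instances, the number of tuples of traces obtained as $\rho$ ranges over $\mathbb R^V$ is at most $2^{O(n\log^2(nN))}$. Consequently, the pseudo-dimension is $O(n\log^2 n)$ for every performance measure.*

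The main step is the following count. It applies although the procedures may make exponentially many different comparisons.

**Theorem 2.** *Consider $M$ selection procedures on $n$ vertices. Suppose that each offset is the sum of a subset of $D\geq 1$ fixed non-negative reals. Then the number of outcomes is at most*
$$2^{O(n\log(nMD)\,\log(2M))}.$$

Intuitively, we attach to any $m$ runs a summary consisting of $O(n)$ of their tightest comparisons. We then show that, on average over the $m$ runs, recovering one run and its share of the summary from the others costs only $O(n\log(nMD)/m)$ bits. Summing over $m\le M$ gives the theorem.

Without reopening, A\* is itself a selection procedure. With reopening, a vertex may win exponentially often. Nevertheless, $n$ selection procedures determine the whole execution. For an instance and a vertex $r$, define $\mathcal B_r$ as follows. After a sequence $\pi$, a vertex $v\neq r$ outside $\pi$ is available if some path from $r$ to $v$ has all its interior vertices in $\pi$. Its offset is the least cost of such a path. Call $\rho$ *generic* if no difference $\rho_u-\rho_v$ with $u\ne v$ is an integer combination of edge weights.

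**Proposition 3.** *If two generic heuristics give the same run of $\mathcal B_r$ for every $r\in V$, then they give the same trace of A\* with reopening.*

We now turn to lower bounds. In the construction of Morris et al. (2023), the graph has one component for each candidate value of the leading bits of a weight. Only the correct component contributes to the output. The direct analogue for A\* is a path with one vertex for each candidate value of $\rho_v$. It reads about $\log n$ bits per parameter.

**Proposition 4.** *With or without reopening, the pseudo-dimension is $\Omega(n\log n)$, even for integer weights at most $n$.*

Such a table cannot reach deeper bits, since it has at most $n$ entries. Nor can we apply several tables to the same vertex in turn, since without reopening the vertex is selected only once. We avoid both obstacles by arranging the vertices in hypercubes in which neighbors in direction $l$ share their $l$th digit. The graph learns the first $k-1$ digits of a vertex from its neighbors. It then shifts its table by this prefix and reads the $k$th digit. Each further digit doubles the size of the decoder, so we can read $\Theta(\log n)$ digits of $\Theta(\log n)$ bits each.

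**Theorem 5.** *Let $L,\beta\ge1$ be integers with $L+\beta+2\le\log n$. For A\* without reopening, there are at least $nL\beta/8$ shattered instances with integer weights at most $2^{(L+1)(\beta+1)}$.*

Combining the bounds gives the exact order of growth, including its dependence on the bitlength of the weights.

**Corollary 6.** *Without reopening, the pseudo-dimension of the returned cost is $\Theta(n\log^2 n)$. For integer weights at most $2^b$, where $b\ge\log n$, it is $\Theta(n\min\{b,\log^2 n\})$.*

**Discussion.** Consider a performance measure with values in $[0,1]$ and $N$ independent instances from any distribution. Apply Massart's lemma and the standard Rademacher bound (Mohri et al., 2018, Chapter 3) to the count in Theorem 1. With probability at least $1-\delta$, the empirical and expected performance of every heuristic then differ by
$$O\left(\sqrt{\frac{n\log^2(nN)+\log(1/\delta)}{N}}\right).$$
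This guarantee applies directly to the normalized path cost or running time, and it requires neither admissible nor consistent heuristics. Moreover, Corollary 6 shows that precision increases the capacity of A\*, as it does for GNNs, but that the effect stops at order $\log^2 n$ bits.

## 4 Limitations and future work

With reopening and unrestricted weights, our bounds still differ by a factor of $\log n$. The proof of Theorem 5 uses closed vertices to block later improvements, and we do not know whether this is necessary. Further, our lower bounds use inadmissible heuristics and edge sets that vary between instances, as the model allows. Smaller bounds may hold when either is restricted. Finally, we treat the $n$ heuristic values as free parameters. Heuristics that depend on features of the instance need a separate analysis.

## 5 Conclusion

We showed that the pseudo-dimension of A\* is near-linear in the number of vertices for arbitrary non-negative weights, removing the polynomial gap left by Sakaue and Oki (2022). Without reopening, it is $\Theta(n\log^2n)$, and graphs that act as decoders for the parameters attain this bound.

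## A Proofs

### A.1 Proof of Theorem 2

We write $H$ for Shannon entropy and use two standard facts. First, if $\mu(\cdot\mid y)$ is a probability distribution for each $y$, then
$$H(T\mid Y)\le \mathbb E[-\log\mu(T\mid Y)].\tag{1}$$
Second, the chain rule gives Han's inequality
$$\sum_{j\in R}H\big(C_j\mid (C_k)_{k\in R\setminus\{j\}}\big)\le H\big((C_k)_{k\in R}\big).\tag{2}$$

**Reduction to integers.** We first replace the real offsets by integers.

**Lemma 7.** *There is an integer $U$ with $\log U=O(D\log(nD))$ for which the following holds. The offsets can be replaced by integers in $[0,U]$ so that each original outcome is attained, without ties for a minimum, by some $\rho\in\{0,\dots,U\}^V$.*

*Proof.* Regard each offset as a fixed linear form, with coefficients in $\{0,1\}$, in the vector $w\in\mathbb R^D_{\ge0}$ of given reals. An outcome is attained exactly when
$$\rho_v-\rho_u<\lambda(w),\qquad \lambda=c_\pi(u)-c_\pi(v),$$
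holds for each of its steps, with winner $v$, and each other available vertex $u$. Represent this inequality by an arc from $u$ to $v$ of length $\lambda(w)$. Since the system is solvable, every simple directed cycle has positive length.

Collect the linear forms of these cycles over all outcomes. Their coefficients are integers of absolute value at most $n$. Consider the polyhedron of all $w\ge0$ on which each form is at least $1$. It is non-empty by scaling and contains no line, so it has a vertex. Clear the denominators of this vertex by Cramer's rule and multiply by $n$. This gives a non-negative integer vector $w^*$ with entries at most $W=D!\,n^{D+1}$ on which each cycle form is at least $n$.

For each outcome, the arc lengths $\lambda(w^*)-1$ therefore have no negative cycle. Let $\rho_v$ be the least length of a possibly empty path ending in $v$. Then $\rho_v-\rho_u\le\lambda(w^*)-1$ for every arc. Moreover, $-U\le\rho_v\le0$ for $U=n(DW+1)$. Add $U$ to all coordinates. ∎

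We use these integer offsets from now on. Choose one vector $\rho\in\{0,\dots,U\}^V$ for each original outcome, and let $\rho$ be uniformly distributed over the chosen vectors. Let $T_j$ be the run of procedure $j$. We must bound $H(T_1,\dots,T_M)$, which is the logarithm of the number of outcomes.

**The comparison graph.** Put $\varepsilon=1/(4n)$. We define an undirected multigraph on $V$ that depends on $\rho$. Consider a step of $T_j$ with history $\pi$ and winner $v$. For each other available vertex $u$, insert an edge between $u$ and $v$ with *name* $(j,v,u)$ and *color* $j$. Names are unique because $v$ wins at most once in $T_j$. The *slack* of this edge is
$$\sigma=c_\pi(u)+\rho_u-c_\pi(v)-\rho_v\in[1,2U].$$
Its *length* $\ell$ is the largest integer power of $1+\varepsilon$ that is at most $\sigma$. We also insert a fixed spanning path of uncolored edges, each of length $U/\varepsilon$. We order all edges by length, breaking ties by a fixed order on their names.

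**Observation 8.** *Let an edge between $u$ and $v$ have length $\ell$. Its name, its length, and the run of its color determine an estimate of $\rho_u-\rho_v$ with error at most $\varepsilon\ell$.*

Indeed, for a colored edge we use $\ell-c_\pi(u)+c_\pi(v)$, and for an uncolored edge we use $0$.

**A sparse summary.** For $R\subseteq[M]$, let $G_R$ consist of the uncolored edges and the edges with colors in $R$. Call a colored edge $e$ of $G_R$ *essential for $R$* if it has a *witness*. A witness is a number $k\in\{0,\dots,M\}$, different from the color of $e$, such that the endpoints of $e$ are not connected by the edges of $G_R$ that precede $e$ and do not have color $k$. No edge has color $0$. Let $S_R$ consist of the essential and the uncolored edges. We abbreviate $R\setminus\{j\}$ by $R-j$.

**Lemma 9.**

1. *At most $4n$ edges are essential for $R$.*
2. *Restrict $G_R$ and $S_R$ to the same initial segment of the edge order, and delete the edges of any one color $k\in\{0,\dots,M\}$. The resulting graphs have the same components.*
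3. *An edge that is essential for $R$ and has a color other than $j$ is essential for $R-j$.*

*Proof.* For the first claim, fix a witness for each essential edge and choose a uniformly random subset $J$ of $\{0,\dots,M\}$. Keep an essential edge if its color is in $J$ and its witness is not. Each edge is kept with probability $1/4$. The kept edges form a forest. Otherwise, the endpoints of the last edge of a cycle would be connected by earlier edges whose colors lie in $J$ and thus differ from its witness. Hence, there are at most $4(n-1)$ essential edges.

The second claim follows by induction along the order. The endpoints of an inessential edge whose color is not $k$ are already connected by earlier edges that avoid $k$.

For the third claim, the same witness works because $G_{R-j}\subseteq G_R$. ∎

Let $Z_R$ consist of the runs $(T_j)_{j\in R}$ and the graph $S_R$, including the names and lengths of its edges. Let $\Lambda=O(n^3\log U)$ be the number of possible triples $(v,u,\ell)$ for a colored edge. We will prove that every non-empty $R$ satisfies
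$$\sum_{j\in R}H(Z_R\mid Z_{R-j})\le \Delta,\qquad \Delta:=n\log n+4n\log(M\Lambda)+2.\tag{3}$$

This implies the theorem. Indeed, by (3), some $j\in R$ satisfies $H(Z_R)\le H(Z_{R-j})+\Delta/|R|$. Since $Z_\emptyset$ is constant, induction gives
$$H(T_1,\dots,T_M)\le H(Z_{[M]})\le \Delta\sum_{m=1}^M\frac1m.$$
Finally, $\log\Lambda=O(\log(nD))$ by Lemma 7.

**Encoding the summary.** Fix a non-empty $R$. For $j\in R$, let $W_j$ be the set of triples $(v,u,\ell)$ describing the edges of color $j$ in $S_R$. Apply (1) with the distribution that gives a set $W$ of triples probability proportional to $(M\Lambda)^{-|W|}$. Its normalizing constant is $(1+1/(M\Lambda))^\Lambda\le e^{1/M}$. Lemma 9(1) therefore gives
$$\sum_{j\in R}H(W_j)\le4n\log(M\Lambda)+2.\tag{4}$$

Put $Y_j=(Z_{R-j},W_j)$. We claim that $Y_j$ determines $S_R$ with its lengths. By Lemma 9(3), the graph formed by $S_{R-j}$ and $W_j$ lies between $S_R$ and $G_R$. By Lemma 9(2), each connectivity test in the definition of an essential edge gives the same answer in this graph as in $G_R$. This proves the claim.

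Consequently, $Y_j$ and $T_j$ determine $Z_R$, so
$$H(Z_R\mid Z_{R-j})\le H(W_j)+H(T_j\mid Y_j).$$
In view of (4), it remains to prove
$$\sum_{j\in R}H(T_j\mid Y_j)\le n\log n.\tag{5}$$

**A hierarchy of clusters.** Insert the edges of $G_R$ in order. At any stage, call two vertices *equivalent* if, for every $k\in R$, they are connected by inserted edges that avoid color $k$. The classes start as singletons and only merge. Because of the uncolored path, they end as the single class $V$. Call every class that occurs a *cluster*. The clusters form a rooted tree whose leaves are the singletons.

Let $K$ be a non-singleton cluster. Let $\ell(K)$ be the length of the edge whose insertion creates $K$. Consider the stage just before this insertion. For $v\in K$ and $k\in R$, let $C_k(v)$ be the component of $v$ at this stage after deleting color $k$. Define
$$K_v=\{u\in K: C_k(u)=C_k(v)\text{ for all }k\in R\},$$
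$$K_{j,v}=\{u\in K: C_k(u)=C_k(v)\text{ for all }k\in R-j\}.$$
Then $K_v$ is the child of $K$ containing $v$, and $K_{j,v}\supseteq K_v$ is a union of children of $K$.

By Lemma 9(2), $S_R$ determines the cluster tree and the numbers $\ell(K)$. Hence, so does each $Y_j$.

Now fix $j\in R$. By Lemma 9(2) again, $K$ is contained in a subtree of $S_R$ whose edges avoid color $j$ and have length at most $\ell(K)$. This subtree may use vertices outside $K$. Choose it by a fixed rule, and add up the estimates of Observation 8 along it, starting from a fixed root. This gives a vector $y^K\in\mathbb R^K$, determined by $Y_j$, such that
$$\big|(y^K_u-y^K_v)-(\rho_u-\rho_v)\big|\le(n-1)\varepsilon\,\ell(K)<\ell(K)/4\qquad(u,v\in K).\tag{6}$$

**Predicting a run.** Using only $Y_j$, we define a distribution $\mu(\cdot\mid Y_j)$ on runs of procedure $j$. Given a history $\pi$ with $A_\pi\neq\emptyset$, we draw the next vertex by descending the cluster tree from $V$. At a non-singleton cluster $K$, call $u\in K\cap A_\pi$ a *contender* if
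$$c_\pi(u)+y^K_u\le\min_{u'\in K\cap A_\pi}\big(c_\pi(u')+y^K_{u'}\big)+\ell(K)/4.$$
Among the children containing a contender, choose one with probability proportional to its cardinality. The descent ends at an available vertex.

Consider a step of the actual run $T_j$, with winner $v$, and a non-singleton cluster $K\ni v$. By (6), $v$ is a contender in $K$. If $u\ne v$ is another contender, then (6) shows that the edge $(j,v,u)$ has slack less than $\ell(K)/2$. This edge is therefore inserted before the edge that creates $K$. Since it has color $j$, we get $C_k(u)=C_k(v)$ for every $k\in R-j$.

Thus, all children containing a contender lie in $K_{j,v}$. The correct child is chosen with probability at least $|K_v|/|K_{j,v}|$. These ratios are at most $1$, and *each vertex wins at most once*. Hence,
$$-\log\mu(T_j\mid Y_j)\le\sum_K\sum_{v\in K}\log\frac{|K_{j,v}|}{|K_v|},\tag{7}$$
where $K$ ranges over the non-singleton clusters.

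For fixed $\rho$ and $K$, apply (2) to the variables $C_k(v)$ with $v$ uniform in $K$. After multiplication by $|K|$, it reads
$$\sum_{j\in R}\sum_{v\in K}\log\frac{|K_{j,v}|}{|K_v|}\le\sum_{v\in K}\log\frac{|K|}{|K_v|}.$$
Now sum over $K$. For each $v$, the terms on the right telescope to $\log n$ along the path from the root to $\{v\}$. So the sum of (7) over $j\in R$ is at most $n\log n$ for every $\rho$. Taking expectations and using (1) gives (5). ∎

### A.2 Proofs of Proposition 3 and Theorem 1

*Proof of Proposition 3.* Whenever A\* assigns a value to a vertex, we record a new *label* consisting of the vertex and that value. Its parent is the current label of the vertex being expanded. The labels form a tree rooted at the initial label of $s$, and its downward paths correspond to simple paths of the instance. A label is *active* if it is the current label of an open vertex.

Suppose that the traces under $\rho$ and $\rho'$ first differ in iteration $\tau_0$, where $\rho$ selects $u$ and $\rho'$ selects $u'\ne u$. At the start of this iteration, the two executions have the same label tree. The active labels of $u$ and $u'$ are leaves of it. Let their lowest common ancestor have vertex $r$ and value $g_0$. The two branches below it give paths $P$ from $r$ to $u$ and $P'$ from $r$ to $u'$. By the labels of a branch, we mean those strictly below the common ancestor.

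A superseded label never becomes current again. Hence, each label of a branch stays active from its creation until its expansion, or until $\tau_0$. It follows that each branch has exactly one active label at the start of every iteration after the ancestor's expansion, up to and including $\tau_0$.

**Claim.** *The run of $\mathcal B_r$ has a step $i$ such that:*

- *(a) its winner lies on $P$, and its offset is the cost of $P$ up to that vertex;*
- *(b) all interior vertices of $P'$ win before step $i$, but $u'$ does not.*

To prove the claim, we work with $\rho$ and subtract $g_0$ from all scores of A\*. Let $F$ be the largest score of a label of the branch $P$. Let $a$ be the vertex of this label, and let $\tau\le\tau_0$ be the iteration in which it is selected. At the start of iteration $\tau$, all open vertices have score at least $F$. By genericity, only $a$ has score exactly $F$.

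Each interior label of $P'$ was selected while some label of $P$ was active. By genericity, its score is less than $F$. Therefore, the active label of $P'$ at the start of iteration $\tau$ is its last one. In particular, $u'$ is open at that time.

Let $g$ denote the values at the start of iteration $\tau$. The words "open" and "closed" now refer to this time. Because A\* reopens vertices, $g(v)\le g(z)+w(z,v)$ holds for every edge $(z,v)$ with $z$ closed. Likewise, $g(v)\le g_0+w(r,v)$ holds for every edge $(r,v)$.

Let $i$ be the first step of $\mathcal B_r$ whose winner $z$ is not closed. Such a step exists because $a$ wins eventually. Let $\pi$ be the history before this step. All vertices of $\pi$ are closed, so the preceding inequalities give $g(z)\le g_0+c_\pi(z)<\infty$. Thus, $z$ is open, and
$$c_\pi(z)+\rho_z\ge g(z)-g_0+\rho_z\ge F.\tag{8}$$

On the other hand, consider the first vertex of $P$ after $r$ that is not in $\pi$. It exists because $a$ is open, and it is available with score at most $F$. Hence, equality holds throughout (8), and $z=a$. This proves (a). It also shows that all available vertices have score at least $F$.

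Similarly, consider the first vertex of $P'$ after $r$ that is not in $\pi$. It exists because $u'$ is open. If it were interior, it would be available with score less than $F$. So it is $u'$, which proves (b) and the claim.

Since $\mathcal B_r$ has the same run under $\rho'$, the claim also holds with $P$ and $P'$ exchanged, for some step $i'$. By symmetry, assume $i\le i'$.

The winner of step $i'$ lies on $P'$. It is not interior, because those vertices win before step $i$. Hence, it is $u'$, with offset $w(P')$. At step $i'$, all interior vertices of $P$ have won and $u$ has not. So $u$ is available with offset at most $w(P)$. Since $u'$ wins this step under $\rho$ as well,
$$w(P')+\rho_{u'}\le w(P)+\rho_u.$$
But under the generic heuristic $\rho$, A\* strictly preferred $u$ to $u'$ in iteration $\tau_0$. This is a contradiction. ∎

*Proof of Theorem 1.* Fix $N$ instances and a heuristic $\rho$. Add $\eta\cdot(1,\dots,n)$ to $\rho$, for sufficiently small $\eta>0$. This preserves the $N$ finite traces and makes every selection strict. The same then holds in an open neighborhood. Countably many hyperplanes cannot cover this neighborhood, so it contains a heuristic that is generic for all $N$ instances. Thus, it suffices to count the traces of generic heuristics.

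Without reopening, each instance defines a selection procedure. The available vertices are the open ones, and the offsets are their $g$-values. No vertex is available after an impossible history or after $t$ has been selected. With reopening, we use the $n$ procedures $\mathcal B_r$ of each instance, whose runs determine the trace by Proposition 3.

In both cases, there are $M\le nN$ procedures. Their offsets are costs of simple paths, and hence subset sums of the $D\le n^2N$ edge weights. Theorem 2 gives at most $2^{O(n\log^2(nN))}$ tuples of traces.

If the instances are shattered, then $N=O(n\log^2(nN))$. For $N\ge n$, this gives $N/\log^2N=O(n)$, and therefore $N=O(n\log^2n)$. ∎

### A.3 Proof of Proposition 4

Adding a constant to all heuristic values changes no trace. The heuristics below can therefore be shifted to be non-negative with $\rho_t=0$.

Let $q=2^\beta$ be the largest power of two that is at most $n/2$. Reserve vertices $s=r_0,r_1,\dots,r_{q-1}$ and $t$. From the remaining vertices, form $\lfloor(n-q-1)/2\rfloor$ pairs. Each pair $(u_0,u_1)$ stores its own number $a\in\{0,\dots,q-1\}$ through
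$$\rho_{u_0}=\rho_{u_1}=a+\tfrac12.$$
Put $\rho_{r_d}=q+1$ for all $d$, and $\rho_t=-q$.

For each pair and each $i\in[\beta]$, let $\chi(d)$ be the $i$th bit of $d$. We form the instance with the following edges.

- The path $r_0\to\dots\to r_{q-1}$ has edges of weight $0$.
- For each $d$, the edge $(r_d,u_{\chi(d)})$ has weight $q-d$.
- The edges $(u_0,t)$ and $(u_1,t)$ have weights $0$ and $q$, respectively.

Each $r_d$ has score $q+1$. Its expansion offers $u_{\chi(d)}$ the score $q-d+a+\frac12$, which is less than $q+1$ exactly when $d\ge a$. Hence, both variants of A\* select $r_0,\dots,r_a,u_{\chi(a)},t$. The returned cost is $q-a+\chi(a)q$. It is at least $q+1$ exactly when $\chi(a)=1$.

All stored bits can be chosen independently, so these $\Omega(n\log n)$ instances are shattered. ∎

### A.4 Proofs of Theorem 5 and Corollary 6

*Proof of Theorem 5.* Throughout, A\* does not reopen vertices. Put
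$$q=2^\beta,\qquad Q=q^L,\qquad C=2qQ,\qquad B=2^LC=2^{(L+1)(\beta+1)}.$$

**Storing the labels.** Reserve $2^{L+1}q\le n/2$ vertices for $s$, $t$, and *helpers*. From the other vertices, form $\lfloor n/2^{L+1}\rfloor\ge n/2^{L+2}$ disjoint blocks of *data vertices*, each identified with $\{0,1\}^L$. Write $p^{(l)}$ for $p$ with coordinate $l$ flipped.

Give each data vertex $p$ digits $a_1(p),\dots,a_L(p)\in\{0,\dots,q-1\}$, subject only to
$$a_l(p)=a_l(p^{(l)})\qquad(l\in[L]).\tag{9}$$
Each block has $L2^{L-1}$ free digits, so there are at least $nL\beta/8$ free bits in total. Define
$$x_p=\sum_{l=1}^La_l(p)q^{L-l},\qquad \rho_p=C+x_p+\tfrac12,\qquad\rho_t=-B.$$
All other heuristic values are $0$. Note that $0\le x_p\le Q-1$.

**Reading a digit.** For a data vertex $p$ and $k\in[L]$, we recursively define a graph $\Gamma(p,k)$, called a *reader*. It is attached to an entry vertex $\alpha$, which is not part of it, and it has an exit vertex $o$. It does not depend on the stored digits. Put $S=(2^k-2)C$.

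The reader contains the chain
$$\Gamma(p^{(1)},1),\ \dots,\ \Gamma(p^{(k-1)},k-1).$$
The first of these readers is attached to $\alpha$, and each later one to the exit of its predecessor. Let $\gamma$ be the last exit, with $\gamma=\alpha$ if $k=1$. The reader also contains $p$, new helpers $r_0,\dots,r_{q-1},o$, and the following edges for $0\le d<q$.

| Edge | Weight |
|---|---|
| $\alpha\to p$ | $S$ |
| $\gamma\to r_d$ | $C+(d+1)q^{L-k}$ |
| $p\to r_d$ | $0$ |
| $r_d\to o$ | $2C+dq^{L-k}$ |

By induction, the data vertices of $\Gamma(p,k)$ are those that agree with $p$ in coordinates $k,\dots,L$, and each is used once. Indeed, the $l$th reader of the chain uses exactly those whose last difference from $p$ is in coordinate $l$. The reader has $2^{k-1}(q+1)$ helpers. In all our instances, edges enter a reader only from its entry and leave it only from its exit.

**Claim.** *Suppose that $\alpha$ has just been expanded with $g(\alpha)=z$, and that every open vertex outside $\Gamma(p,k)$ has score greater than*
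$$z'=z+2^kC+a_k(p)q^{L-k}.$$
*Then A\* next selects exactly the vertices of $\Gamma(p,k)$. It selects $o$ last, with $g(o)=z'$.*

We use induction on $k$. Write $a=a_k(p)$ and $y=\sum_{l<k}a_l(p)q^{L-l}$. The expansion of $\alpha$ opens $p$ with score
$$F=z+S+C+x_p+\tfrac12,\qquad\text{where } z+S+y<F<z+S+2C\le z'.$$

Apply the induction hypothesis to the readers of the chain in turn. By (9), their exit values are at most
$$z+\sum_{l<k}\big(2^lC+a_l(p)q^{L-l}\big)=z+S+y.$$
This is below the score of $p$ and of all open vertices outside $\Gamma(p,k)$, so the hypothesis applies each time. Thus, A\* exhausts the chain and expands $\gamma$ with $g(\gamma)=z+S+y$.

This opens each $r_d$ with score $z+S+C+y+(d+1)q^{L-k}$. Since
$$y+aq^{L-k}\le x_p<y+(a+1)q^{L-k},$$
and all three terms are integers, this score is below $F$ exactly when $d<a$. Hence, A\* closes $r_0,\dots,r_{a-1}$. They offer $o$ only values of at least $z+S+3C>z'$. So $p$ is selected next.

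The expansion of $p$ lowers $g(r_d)$ to $z+S$ for $d\ge a$. It does not affect $r_0,\dots,r_{a-1}$, since they are closed. Now $r_a,\dots,r_{q-1}$ are selected. The best value they offer to $o$ comes from $r_a$ and equals $z+S+2C+aq^{L-k}=z'$. Finally, $o$ is selected. This proves the claim.

**Reading a bit.** Consider a free bit, say the $i$th bit of $a=a_k(p)$. Let $\chi(d)$ denote the $i$th bit of $d$. Attach $\Gamma(p,k)$ to $s$. At its outermost level only, replace $o$ by two helpers $o_0,o_1$, and replace the last two rows of the table by the following.

| Edge | Weight |
|---|---|
| $p\to r_d$ | $2Qd$ |
| $r_d\to o_{\chi(d)}$ | $Q$ |
| $o_0\to t$ | $0$ |
| $o_1\to t$ | $B$ |

This instance uses $2^{k-1}(q+1)+3\le2^{L+1}q$ reserved vertices. Its weights are integers in $[0,B]$.

As in the claim, with $z=0$, A\* exhausts the chain and closes $r_0,\dots,r_{a-1}$. These offer $o_0$ and $o_1$ only values of at least $S+C+Q>F$. So $p$ is selected next. Its expansion sets $g(r_d)=S+2Qd<S+C$ for all $d\ge a$.

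Then $r_a$ is selected and gives $o_{\chi(a)}$ the value $S+2Qa+Q<S+C$. This is less than every other open score. Hence, A\* selects $o_{\chi(a)}$ and then, since $\rho_t=-B$, the goal. The returned cost is
$$S+2Qa+Q+\chi(a)B.$$
Since $S+C\le B$, this is at least $B$ exactly when $\chi(a)=1$.

We obtain one instance per free bit. These instances are shattered with the common threshold $B$. ∎

*Proof of Corollary 6.* For $n\ge16$, put $\beta=\lfloor\frac12\log n\rfloor-1$. Theorem 5 with $L=\beta$ gives the lower bound $\Omega(n\log^2n)$, which matches Theorem 1.

For weights at most $2^b$, take $L=\min\{\beta,\lfloor b/(\beta+1)\rfloor-1\}$. Since $b\ge\log n$, we have $L\ge1$. Moreover, $(L+1)(\beta+1)\le b$ and $L\beta=\Omega(\min\{b,\log^2n\})$, so Theorem 5 gives the lower bound. The upper bound is the minimum of Theorem 1 and the bound $O(n\log(n2^b))=O(nb)$ of Sakaue and Oki (2022) for non-negative integer weights at most $2^b$. ∎
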